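# Estimation and Convergence for Markov Chains with Non-Abelian Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** A non-reversible Markov chain may estimate functionals well long before it converges in distribution. We show that for a chain with a compact symmetry group $G$, this gap is controlled by the reduced chain, in which states are identified under the commutator subgroup of $G$. On any standard Borel state space, the total variation mixing time is at most twice that of the reduced chain, plus $O(\kappa)$ times the number of iterations needed for ergodic averages to have small bias. Here $\kappa$ is the number of random commutators needed to randomise the commutator subgroup in $L^2$. It is bounded over all symmetric groups, finite simple groups, and compact simple Lie groups. The factor $\kappa$ is optimal, up to an absolute constant, for every finite product of non-abelian simple groups. A companion inequality holds for any initial distribution, without uniform ergodicity. We apply the results to hitting times and to card shuffling.

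## 1. Introduction.

Let $X_0,X_1,\ldots$ be a Markov chain on $\mathcal X$, with kernel $P$ and stationary distribution $\pi$. One may use the chain to estimate $\pi(h)$ by

$$\widehat\pi_n(h)=\frac1n\sum_{i=1}^n h(X_i),\tag{1}$$

or to obtain a single value $X_n$ whose law is close to $\pi$. Periodicity can make the second task much slower than the first.

Rosenthal (2003) showed that for reversible chains the difference is removed by randomising the number of iterations. He studied the sampled chains $P^\mu=\sum_t\mu\{t\}P^t$, in particular the binomial modification $\overline P^{2n}$, where $\overline P=\frac12(I+P)$, and the two-step average $\widehat P^n=\frac12(P^n+P^{n+1})$.

The reversible theory has since been developed in total variation. For finite reversible chains, the mixing times of both modifications have the same order as the hitting time of large sets (Peres and Sousi, 2015; see also Aldous, 1982, and Oliveira, 2012). Hermon and Peres (2017) proved that the two modifications have the same cutoff time, when either has one.

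Without reversibility, hitting times characterise only a time-averaged form of mixing (Oliveira, 2012; Peres and Sousi, 2015). Similarly, the singular value gap of the generator characterises the $L^2$ convergence of time averages (Chatterjee, 2023; Eberle and Lörler, 2026). Convergence at a fixed time may take far longer. For rotation of a cycle of length $L$, the averages (1) need $L$ steps, the binomial modification needs order $L^2$, and the chain itself never converges.

In this paper we show that non-abelian symmetry can do much of the work of reversibility. Suppose $P$ commutes with the action of a compact group $G$, which need not be transitive. The *reduced chain* records only the orbit of $X_n$ under the commutator subgroup of $G$. Write $t_{mix}$ and $t_{red}$ for the two mixing times, and $t_{rand}$ for the time needed under the best random timing. The last of these is also, within a factor 16, the time at which (1) has small bias. We prove that

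$$\max(t_{red},t_{rand})\ \le\ t_{mix}\ \le\ 2\,t_{red}+500\,\kappa(G)\,t_{rand}.\tag{2}$$

The number $\kappa(G)$ depends only on the group. The bound does not involve the size of $\mathcal X$, a holding probability, or a logarithm of any of the times. Thus, when $\kappa(G)$ is bounded, *any large discrepancy between estimation and convergence must already appear in the reduced chain*. We also show that $\kappa(G)$ has the correct order for every finite product of non-abelian simple groups.

A qualitative ancestor of (2) is the theorem of Kawada and Itô (1940), by which periodicity of a walk on a compact group comes from an abelian quotient. Dolgopyat (2002) used a related contrast between semisimple and abelian fibres for hyperbolic dynamical systems.

Our proof uses the eigenvalue multiplicity argument of Sarnak and Xue (1991) and Gowers (2008). That argument requires a kernel with a well-controlled density, which good estimation properties do not supply at any fixed time. We therefore apply it to the Fourier transform, in the time variable, of a truncated sampled chain. Parseval's identity then returns us to fixed times, with no loss depending on the length of the run.

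## 2. A six-state example.

Let $\mathcal X=\mathbf Z_3\times\{-1,1\}$, and let $\epsilon>0$ be small. Chain A moves from $(i,s)$ to $(i+1,s)$, while chain B moves from $(i,s)$ to $(i+s,s)$. After each move, both chains change the sign of $s$ with probability $\epsilon$.

For both chains $\pi$ is uniform, and (1) becomes accurate after order $1/\epsilon$ iterations. Chain A has period 3. Chain B appears almost as bad, since it rotates deterministically for long stretches. However, if its only sign change occurs at time $u$, then its first coordinate at time $n$ is $i_0+s_0(2u-n)$. The residue of $u$ modulo 3 is nearly uniform. So chain B randomises its own timing, and it converges in order $1/\epsilon$ iterations.

The symmetries of the two chains reflect this difference. Chain A commutes with the rotations and with $(i,s)\mapsto(i,-s)$, and these generate an abelian group. Chain B commutes with the rotations and with $(i,s)\mapsto(-i,-s)$, and in this group the rotations are commutators. Its reduced chain is therefore just the sign $s$, which has no periodicity problem.

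## 3. Symmetries of P.

Throughout, $\mathcal X$ is a standard Borel space and $\pi$ is a stationary probability distribution for $P$. We write $\|\nu\|=\sup_A|\nu(A)|$.

Let $G$ be a compact metrisable group, possibly finite, acting measurably on $\mathcal X$. The chain is *$G$-symmetric* if

$$\pi(gA)=\pi(A),\qquad P(gx,gA)=P(x,A)$$

for all $g$, $x$ and measurable $A$.

Let $G'$ be the closed subgroup generated by the commutators $aba^{-1}b^{-1}$. Let $\Pi(x,\cdot)$ be the law of $gx$, where $g$ has the Haar distribution on $G'$. Then $\Pi^2=\Pi$ and $P\Pi=\Pi P$. For an initial distribution $\rho$, put

$$dist_\rho(n)=\|\rho P^n-\pi\|,\qquad red_\rho(n)=\|\rho P^n\Pi-\pi\|.$$

The second quantity is the distance from stationarity of the reduced chain. Both are non-increasing in $n$, and $red_\rho(n)\le dist_\rho(n)$.

Define $t_{mix}$ and $t_{red}$ as the least $n\ge1$ for which the corresponding distance is at most $1/4$ from every starting point. Define $t_{rand}$ as the least $n\ge1$ for which some distribution $\mu$ on $\{0,\ldots,n\}$ satisfies

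$$\sup_x\|P^\mu(x,\cdot)-\pi\|\le 1/4.$$

The following standard observation identifies $t_{rand}$ as an estimation time. (Proofs are collected in the Appendix.)

**Proposition 1.** *Let $t_{est}$ be the least $n$ such that $|\mathbf E_x\widehat\pi_n(h)-\pi(h)|\le1/4$ for all $x$ and all measurable $h:\mathcal X\to[0,1]$. Then $t_{rand}\le t_{est}\le16\,t_{rand}$.*

We next define the quantities that depend on the group. Let $\tau$ range over the non-trivial irreducible representations of $G'$, and let $d_\tau$ be the dimension of $\tau$. Let $D_\tau$ be the least dimension of an irreducible representation of $G$ whose restriction to $G'$ contains $\tau$. One-dimensional representations of $G$ are trivial on $G'$, so $D_\tau\ge2$. Set

$$Z(s)=\sum_\tau d_\tau^2D_\tau^{-s},\qquad \kappa(G)=\min\{j\in\mathbf N:\ Z(4j)\le1\},$$

where $\mathbf N=\{1,2,\ldots\}$. Then $\kappa(G)<\infty$ for every finite group.

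From now on, a *simple group* means a non-abelian finite simple group, or a compact connected Lie group with simple Lie algebra. The next proposition collects known facts. Part (a) is Frobenius's commutator formula, as used by Garion and Shalev (2009).

**Proposition 2.** *(a) $Z(4j)$ is the chi-squared divergence, from Haar measure on $G'$, of a product of $j$ independent commutators of Haar-distributed pairs in $G$.*

*(b) There is an absolute constant $\kappa_0$ such that $\kappa(G)\le\kappa_0$ for every simple group and every symmetric group $S_M$. For simple Lie groups, $\kappa(G)=1$. For finite simple groups, $Z(4)\to0$ as $|G|\to\infty$. For $S_M$, $Z(3)=O(1/M)$.*

## 4. Convergence rate bounds.

Our first bound requires no uniform ergodicity. The sampled chain enters only through its behaviour from a $\pi$-typical starting point.

**Theorem 3.** *Let $P$ be $G$-symmetric, let $\mu$ be a distribution on $\{0,\ldots,n\}$, and put*

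$$\beta=\int\|P^\mu(x,\cdot)-\pi\|\,\pi(dx).$$

*Then for every initial distribution $\rho$, and all integers $m\ge0$, $k\ge1$ and $N>kn$,*

$$dist_\rho(m+N)\ \le\ red_\rho(m)+k\beta+\frac12\sqrt{\frac{N\,Z(k)}{N-kn}}\,.$$

For instance, let $\mu$ be uniform on $\{1,\ldots,n\}$. Then $\beta$ is the largest bias of (1) over $0\le h\le1$, averaged over the starting point. If $G=S_M$, taking $k=3$ gives

$$red_\rho(m+4n)\ \le\ dist_\rho(m+4n)\ \le\ red_\rho(m)+3\beta+O(M^{-1/2}).$$

So when $\beta$ is small and $M$ is large, the convergence profile of the full chain follows that of the reduced chain, with a delay of at most $4n$.

If the sampled chain behaves well from every starting point, the error can be made exponentially small.

**Theorem 4.** *Let $P$ be $G$-symmetric, with $\kappa=\kappa(G)$ and $t_{rand}$ finite. Then for every $\rho$, and all integers $m\ge0$ and $j\ge1$,*

$$dist_\rho\big(m+165(\kappa+j)\,t_{rand}\big)\ \le\ red_\rho(m)+4^{-j}.$$

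*In particular, (2) holds.*

One consequence concerns a sequence of symmetric chains. If the reduced chains have a cutoff, and $\kappa\,t_{rand}=o(t_{red})$, then the full chains have a cutoff at the same time.

**Remark 5.** The modification $P^{\mu_0}P^n$ is the original chain started from $\rho P^{\mu_0}$, so both theorems apply to it. Hence the distribution $\mu_0$ need only be chosen to remove near-periodicity from the reduced chain. Note also that shift-coupling (Aldous and Thorisson, 1993; Roberts and Rosenthal, 1997) bounds $\|P^\mu(x,\cdot)-\pi\|$ for uniform $\mu$. Together with a bound for the reduced chain, it therefore yields a bound at a fixed time.

The next result shows that the dependence on the group in (2) cannot be improved in general.

**Theorem 6.** *There is an absolute constant $c>0$ with the following property. For every finite direct product $G$ of simple groups, there is a $G$-symmetric chain with*

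$$c\,\kappa(G)\,(t_{red}+t_{rand})\ \le\ t_{mix}\ <\ \infty.$$

Thus, for each such $G$, the largest possible value of $t_{mix}/(t_{red}+t_{rand})$ has order exactly $\kappa(G)$.

## 5. Hitting times.

For a finite irreducible chain, let

$$t_H=\max\{\mathbf E_x(T_A):\ x\in\mathcal X,\ \pi(A)\ge1/4\},$$

where $T_A$ is the hitting time of $A$. Peres and Sousi (2015) proved the following two statements, with absolute constants.

* For every such chain, some independent geometric time of mean $O(t_H)$ brings the chain within $1/4$ of $\pi$ from every start (their Theorem 6.1).
* If the chain is reversible, then $\widehat P^n$ does the same for some $n=O(t_H)$ (their Theorems 1.1 and 1.4).

Under symmetry, the second statement needs reversibility only for the reduced chain.

**Corollary 7.** *Let $P$ be an irreducible $G$-symmetric chain on a finite set with at least two states. Suppose that $\kappa(G)<\infty$ and that the reduced chain is reversible. Let $\widehat t$ be the least $n\ge1$ with $\max_x\|\widehat P^n(x,\cdot)-\pi\|\le1/3$. Then, for an absolute constant $C$,*

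$$t_H/64\ \le\ \widehat t\ \le\ C\,\kappa(G)\,t_H.$$

## 6. Examples.

**Example 1.** *Exchangeable labels.*

Suppose a posterior distribution is invariant under permutations of $M$ labels, as for a mixture model with an exchangeable prior. Consider any sampler that treats the labels symmetrically. It may be a non-reversible scan through several blocks, and it may use antithetic updates.

By (2) and Proposition 2, $t_{mix}$ has the same order as $t_{red}+t_{est}$, uniformly in $M$. The reduced chain identifies states that differ by an even relabelling. If the sampler is not uniformly ergodic, Theorem 3 still applies.

**Example 2.** *Global and local rotations.*

A sampler for a spin system that commutes with simultaneous rotation of all spins by $SO(3)$ has $\kappa=1$, whatever the size of the lattice.

By contrast, a gauge-covariant sampler on $V$ sites has symmetry group $G=SU(M)^V$. The smallest non-trivial representation of $SU(M)$ has dimension $M$, so

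$$VM^{2-4j}\ \le\ Z(4j)\ \le\ \exp(VM^{4-4j})-1.$$

Hence $\kappa(G)$ has order $1+\log V/\log M$. By Theorem 6, no smaller factor is valid for all chains with this symmetry.

**Example 3.** *Markov-modulated walks.*

Let $\{Y_n\}$ be a finite reversible chain, and let $G$ be a finite simple group. Put $g_{n+1}=g_n\xi_{n+1}$, where the law of $\xi_{n+1}\in G$ depends arbitrarily on $(Y_n,Y_{n+1})$.

The chain $(Y_n,g_n)$ is usually not reversible. However, it commutes with left multiplication, and its reduced chain is $\{Y_n\}$. If it is irreducible, Corollary 7 shows that $\widehat t$ and $t_H$ agree up to absolute constants.

**Example 4.** *Card shuffling.*

Rosenthal (2003, Example 8) observed that $\widehat P^n$ removes the parity problem of random transpositions. Consider now an arbitrary shuffle $X_{n+1}=X_n\xi_{n+1}$ of $M\ge2$ cards, started at the identity $e$, with the $\xi_i\in S_M$ i.i.d. The reduced chain is the sign of $X_n$.

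**Theorem 8.** *(a) There is an absolute constant $C$ such that, for every shuffle, every $n\ge1$, and every distribution $\mu$ on $\{0,\ldots,n\}$,*

$$\|\widehat P^N(e,\cdot)-\pi\|\ \le\ 7\,\|P^\mu(e,\cdot)-\pi\|+\frac1{4N}+CM^{-1/4},\qquad N=3n+\lceil n/\sqrt M\,\rceil.$$

*(b) There is a sequence of shuffles, with $M\to\infty$ and $n\to\infty$, for which*

$$\|\overline P^{2n}(e,\cdot)-\pi\|\to0\qquad\text{but}\qquad\|\widehat P^{\lfloor1.05n\rfloor}(e,\cdot)-\pi\|\to1.$$

So for large decks and long runs, no independent random timing improves on a single coin toss by more than a factor $3+o(1)$. By part (b), this cannot be replaced by the factor $1+o(1)$ that Hermon and Peres (2017) obtained, under reversibility, for the binomial modification.

## 7. Discussion and Conclusion.

For a symmetric chain with bounded $\kappa(G)$, convergence in distribution separates into two questions. One asks how quickly ergodic averages lose their bias, and the other asks how quickly the reduced chain converges. Periodicity is an obstacle only to the second.

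If the symmetry is known and Haar measure is easy to sample, a user can apply $\Pi$ directly; see Choi and Wang (2025) for algorithms based on group averaging. Our results concern the unmodified chain, and bound the time it takes to have the same effect by itself.

We have assumed exact symmetry, and for abelian $G$ the reduced chain is the whole chain, so nothing is gained. We have also measured estimation by finite-sample bias, since asymptotic variance alone does not account for burn-in. Two questions remain open. We do not know the optimal factor for a general compact group, or the best constant in Theorem 8, which lies between $1.05$ and $3$.

## Appendix: Proofs of Theoretical Results

We use the following standard inequality. If $K$ is a Markov kernel with $\pi K=\pi$ and $\sup_x\|K(x,\cdot)-\pi\|\le a$, then

$$\sup_x\|K^j(x,\cdot)-\pi\|\le\tfrac12(2a)^j.\tag{3}$$

**Proof of Proposition 1.** The largest bias of (1) from $x$ equals $\|\mathcal L(X_U)-\pi\|$, where $U$ is an independent uniform time in $\{1,\ldots,n\}$. This gives $t_{rand}\le t_{est}$.

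By (3), there is an independent time $T\le2t_{rand}$ with $\|\mathcal L(X_T)-\pi\|\le1/8$ from every start. The same then holds for $X_{T+U}$. The laws of $U$ and $T+U$ differ by at most $2t_{rand}/n$, so $n=16t_{rand}$ suffices. ■

**Proof of Proposition 2.** Let $\theta$ be an irreducible representation of $G$, with dimension $d_\theta$ and character $\chi$. By Schur's lemma and the orthogonality relations,

$$\iint\theta(aba^{-1}b^{-1})\,da\,db=\int\frac{\chi(b)}{d_\theta}\,\theta(b^{-1})\,db=d_\theta^{-2}I.$$

Restricting to $G'$, we see that a random commutator has Fourier transform $D_\tau^{-2}I$ at $\tau$. Plancherel's formula on $G'$ gives (a).

The distinct constituents $\tau$ of a given $\theta$ satisfy $\sum d_\tau^2\le d_\theta^2$. Hence

$$Z(s)\le\zeta(s-2),\qquad\text{where}\quad\zeta(s)=\sum_{\theta:\,d_\theta\ge2}d_\theta^{-s}.$$

Part (b) now follows from three published results, together with the finiteness of $\kappa$ for each finite group.

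* For $S_M$ and fixed $s>0$, $\zeta(s)=O(M^{-s})$ (Liebeck and Shalev, 2004).
* For finite simple groups and fixed $s>1$, $\zeta(s)\to0$ as $|G|\to\infty$ (Liebeck and Shalev, 2005).
* A compact simple Lie group has at most $i$ irreducible representations of dimension at most $i$ (Guralnick, Larsen and Manack, 2012). Hence $\zeta(2)\le\sum_{i\ge2}i^{-2}<1$. ■

We prepare for Theorems 3 and 4 with two lemmas.

We identify a complex measure with its $\pi$-density whenever that density lies in $L^2(\pi)$, and write $\|\cdot\|_2$ for the norm. The maps $\lambda\mapsto g\lambda$, where $(g\lambda)(A)=\lambda(g^{-1}A)$, form a measurable unitary representation of $G$ on the separable space $L^2(\pi)$. This representation is therefore continuous.

For any finite complex measure $\lambda$, put

$$\lambda^\tau=d_\tau\int_{G'}\overline{\chi_\tau(g)}\;g\lambda\;dg,$$

where $\chi_\tau$ is the character of $\tau$. Then $(\lambda^\tau)^\tau=\lambda^\tau$. On $L^2(\pi)$, this operation is the orthogonal projection onto the $\tau$-isotypic subspace $H_\tau$. By the Peter–Weyl theorem,

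$$\|\lambda-\lambda\Pi\|_2^2=\sum_\tau\|\lambda^\tau\|_2^2,\qquad\lambda\in L^2(\pi).\tag{4}$$

Call a bounded complex kernel $K$ *equivariant* if $K(gx,gA)=K(x,A)$ for all $g\in G$. For such kernels, $(\lambda K)^\tau=\lambda^\tau K$.

**Lemma 9.** *(a) If $\nu$ is a non-negative measure with $\nu\Pi\le\pi$, then $\nu^\tau\in H_\tau$ and $\|\nu^\tau\|_2\le d_\tau$.*

*(b) If $K$ is equivariant, and $K(x,dy)=f(x,y)\pi(dy)$ with $|f|\le1$, then $\|\lambda K\|_2\le D_\tau^{-1/2}\|\lambda\|_2$ for all $\lambda\in H_\tau$.*

**Proof.** (a) Let $h$ be bounded and measurable. The function $h^*=(\Pi|h|^2)^{1/2}$ is $G'$-invariant. Since $\int|\chi_\tau|^2dg=1$, the Cauchy–Schwarz inequality gives

$$|\nu^\tau(h)|\le d_\tau\,\nu(h^*)=d_\tau\,(\nu\Pi)(h^*)\le d_\tau\,\pi(h^*)\le d_\tau\|h\|_2.$$

So $\nu^\tau$ has an $L^2$ density of norm at most $d_\tau$, even if $\nu$ itself is singular. It lies in $H_\tau$ because $(\nu^\tau)^\tau=\nu^\tau$.

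(b) The operator $T:\lambda\mapsto\lambda K$ has Hilbert–Schmidt norm at most 1. Both $T$ and $T^*$ commute with $G$, and so preserve $H_\tau$.

Suppose $T$ has norm $a>0$ on $H_\tau$. By compactness, $T^*T$ has an eigenvector in $H_\tau$ with eigenvalue $a^2$. The full eigenspace in $L^2(\pi)$ is a representation of $G$ whose restriction to $G'$ contains $\tau$. Its dimension is therefore at least $D_\tau$. Hence $D_\tau a^2\le\operatorname{tr}(T^*T)\le1$. ■

Now fix a distribution $\mu$ on $\{0,\ldots,n\}$. Let $p_t(x,y)$ be a jointly measurable $\pi$-density of the absolutely continuous part of $P^t(x,\cdot)$, and let $p=\sum_t\mu\{t\}p_t$. Define non-negative kernels

$$F_t(x,dy)=\frac{\mu\{t\}\,p_t(x,y)}{\max(1,p(x,y))}\,\pi(dy),\qquad E_t=\mu\{t\}P^t-F_t.$$

For each $g$ and $x$ we have $p_t(gx,gy)=p_t(x,y)$ for $\pi$-a.e. $y$, so these kernels are equivariant. Moreover $\sum_tF_t(x,dy)=\min(1,p(x,y))\,\pi(dy)$. Hence

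$$u(x):=\sum_tE_t(x,\mathcal X)=\|P^\mu(x,\cdot)-\pi\|,$$

and $u$ is $G$-invariant.

For $|z|=1$, put $F(z)=\sum_tz^tF_t$ and $E(z)=\sum_tz^tE_t$. The density of $F(z)$ has modulus at most 1. So by Lemma 9(b),

$$\|\lambda F(z)\|_2\le D_\tau^{-1/2}\|\lambda\|_2,\qquad\lambda\in H_\tau,\quad|z|=1.\tag{5}$$

Expand $(F(z)+E(z))^k$ into $2^k$ ordered products, which we call *words*.

**Lemma 10.** *Let $\nu\ge0$ satisfy $\nu\Pi\le\pi$. Let $N=kn+\ell$ with $\ell\ge1$, and put $\nu_z=\ell^{-1}\sum_{t=0}^{\ell-1}z^t\,\nu P^t$. Let $W(z)$ be the sum of a fixed set of words, each containing at least one factor $F$. Suppose that $W(z)$ has norm at most $D_\tau^{-s/2}$ on $H_\tau$, for all $\tau$ and all $|z|=1$. Then*

$$\|\nu P^N-\nu P^N\Pi\|\le\delta+\tfrac12\sqrt{NZ(s)/\ell},\qquad\text{where}\quad\delta=\nu(\mathcal X)-(\nu_1W(1))(\mathcal X).$$

**Proof.** We can write

$$\nu_z\,(F(z)+E(z))^k=\sum_{t<N}z^t\,w_t\,\nu P^t,\qquad\nu_z\,W(z)=\sum_{t<N}z^t\Lambda_t,$$

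where $(w_t)$ is a probability vector. Then $0\le\Lambda_t\le w_t\,\nu P^t$, and the differences $w_t\,\nu P^t-\Lambda_t$ have total mass $\delta$. Each $\Lambda_t$ has a bounded density. Indeed, a factor $F$ produces a measure dominated by $\pi$, and the later factors preserve this.

Since $P$ commutes with $\Pi$, the quantity $b(t)=\|\nu P^t-\nu P^t\Pi\|$ is non-increasing. Therefore

$$b(N)\le\sum_{t<N}w_t\,b(t)\le\delta+\sum_{t<N}\|\Lambda_t-\Lambda_t\Pi\|\le\delta+\frac12\Big(N\sum_{t<N}\|\Lambda_t-\Lambda_t\Pi\|_2^2\Big)^{1/2}.\tag{6}$$

Each $\nu P^t$ satisfies the hypothesis of Lemma 9(a). Let $dz$ denote the uniform distribution on the unit circle. Applying Parseval's identity twice,

$$\sum_t\|\Lambda_t^\tau\|_2^2=\int\|\nu_z^\tau\,W(z)\|_2^2\,dz\le D_\tau^{-s}\int\|\nu_z^\tau\|_2^2\,dz=\frac{D_\tau^{-s}}{\ell^2}\sum_{t<\ell}\|(\nu P^t)^\tau\|_2^2\le\frac{d_\tau^2D_\tau^{-s}}{\ell}.$$

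Sum over $\tau$, use (4), and substitute into (6). ■

**Proof of Theorem 3.** First let $\nu$ be any non-negative measure with $\nu\Pi\le\pi$. Take $W(z)=F(z)^k$. By (5), Lemma 10 applies with $s=k$.

The lost mass is $\delta=\sum_{i=0}^{k-1}(\nu_1F(1)^i)(u)$. Now $u$ is invariant, and

$$\nu_1F(1)^i\,\Pi\le\nu_1(P^\mu)^i\,\Pi\le\pi.$$

So each term is at most $\pi(u)=\beta$, and we obtain

$$\|\nu P^N-\nu P^N\Pi\|\le k\beta+\frac12\sqrt{\frac{NZ(k)}{N-kn}}\,.\tag{7}$$

Next put $\lambda=\rho P^m$. Let $\phi:\mathcal X\to[0,1]$ be a density of $(\lambda\Pi)\wedge\pi$ with respect to $\lambda\Pi$. Both measures are $G'$-invariant, so we may replace $\phi$ by $\Pi\phi$ and assume that $\phi$ is $G'$-invariant. The measure $\nu=\phi\lambda$ then satisfies $\nu\le\lambda$ and $\nu\Pi=(\lambda\Pi)\wedge\pi$. Its mass is $1-red_\rho(m)$. Furthermore,

$$\lambda P^N-\pi=(\nu P^N-\nu P^N\Pi)+\big[(\lambda-\nu)P^N-(\pi-\nu\Pi)P^N\big].$$

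The bracket is a difference of two non-negative measures, each of mass $red_\rho(m)$. Hence

$$dist_\rho(m+N)\le red_\rho(m)+\|\nu P^N-\nu P^N\Pi\|.\tag{8}$$

Combining (7) and (8) proves the theorem. ■

**Proof of Theorem 4.** By (3), there is a distribution $\mu$ on $\{0,\ldots,n\}$, with $n=5t_{rand}$, for which $u\le1/64$ everywhere. Since $\pi E(1)\le\pi$, the Cauchy–Schwarz inequality gives

$$\iint|f(x)|\,|h(y)|\,\pi(dx)\,E(1)(x,dy)\le\tfrac18\|f\|_2\|h\|_2.$$

Thus $E(z)$ has norm at most $1/8$ on $L^2(\pi)$.

Let $W(z)$ be the sum of the words with at least $k/2$ factors $F$. Each omitted word contributes mass at most $64^{-k/2}$, so $\delta\le2^k8^{-k}=4^{-k}$. By (5), the norm of $W(z)$ on $H_\tau$ is at most

$$\sum_{i\ge k/2}\binom ki D_\tau^{-i/2}\,8^{-(k-i)}\le D_\tau^{-k/8}\Big(D_\tau^{-1/4}+\frac18\Big)^k\le D_\tau^{-k/8},$$

because $2^{-1/4}+1/8<1$. So Lemma 10 applies with $s=k/4$ and $\ell=n$. With (8), this gives

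$$dist_\rho(m+(k+1)n)\le red_\rho(m)+4^{-k}+\tfrac12\sqrt{(k+1)Z(k/4)}.$$

Take $k=32(\kappa+j)$. Since $Z(4\kappa)\le1$ and $D_\tau\ge2$, we have $Z(k/4)\le2^{-4\kappa-8j}$. As $\kappa+j\ge2$, it follows that

$$(k+1)Z(k/4)\le33(\kappa+j)\,16^{-(\kappa+j)}\,16^{-j}\le16^{-j}.$$

The two error terms therefore sum to at most $4^{-j}$. Also $(k+1)n\le165(\kappa+j)t_{rand}$, which proves the first claim.

For (2), apply (3) to $K=P^{t_{red}}\Pi$ to get $red_\rho(2t_{red})\le1/8$. Then take $m=2t_{red}$ and $j=2$, and note that $165(\kappa+2)\le500\kappa$. The lower bound in (2) is immediate from the definitions. ■

**Proof of Theorem 6.** Write $G=G_1\times\cdots\times G_q$, so that $G'=G$. Let $\chi_i$ be a non-trivial irreducible character of $G_i$ of least dimension $d_i$. Choose distinct odd primes $p_1,\ldots,p_q$, and let $\omega_i$ be a primitive $p_i$-th root of unity. Put $L=\prod_ip_i$ and

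$$\mathcal X=G\times\mathbf Z_L\cong\prod_i(G_i\times\mathbf Z_{p_i}),$$

with $\pi$ the Haar distribution. Define

$$\psi_i(g,v)=\omega_i^v\,\chi_i(g_i)/d_i,\qquad\frac{d\eta}{d\pi}=\prod_i(1+\operatorname{Re}\psi_i).$$

Then $\eta$ is a probability measure whose marginals on $G$ and on $\mathbf Z_L$ are uniform. The function $d_i\psi_i$ is an irreducible character, different from its complex conjugate. By character orthogonality, for every $j\ge0$ the variables $\psi_i$ are independent under $\eta^{*j}$, with means $(2d_i^2)^{-j}$.

At each step, the chain is multiplied by the central element $\gamma=(e,1)$. With probability $1/(10L)$ it also *jumps*, meaning that it is multiplied on the right by a sample from $\eta$. This chain commutes with left multiplication by $G$.

One jump makes the $\mathbf Z_L$ coordinate uniform, so $t_{red}\le20L$. With probability at least $1-e^{-2}-1/10>3/4$, there is a jump in the first $20L$ steps and none in the next $L$. On this event, the state at an independent uniform time in $\{20L+1,\ldots,21L\}$ has law $\pi$. Hence $t_{rand}\le21L$.

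Let $Z_i$ be the function $Z$ for $G_i$. Then $1+Z=\prod_i(1+Z_i)$, and $Z_i(4\kappa_0+v)\le d_i^{-v}$ for $v\ge0$. In particular $\kappa(G)<\infty$, and so $t_{mix}<\infty$ by (2).

If an integer $s\ge1$ satisfies $\sum_id_i^{-8s}<100$, then $\sum_id_i^{-8s-8}<\log2$, and therefore $\kappa(G)\le\kappa_0+2s+2$. Now set $s=\lfloor(\kappa(G)-\kappa_0-3)/2\rfloor$, and suppose that $s\ge1$. It follows that $\sum_id_i^{-8s}\ge100$. With $a_i=(2d_i^2)^{-s}$, we conclude that $S=\sum_ia_i^2\ge100$.

Start the chain at the identity, let $n=sL$, and put

$$h(x)=\sum_ia_i\operatorname{Re}\psi_i(\gamma^{-n}x).$$

Under $\pi$, $h$ has mean 0 and variance at most $S$. Given that there are $j\le s$ jumps, $h(X_n)$ has mean at least $S$ and variance at most $S$. By Markov's inequality, there are at most $s$ jumps with probability at least $0.9$. Chebyshev's inequality now gives

$$\mathbf P(h(X_n)\ge S/2)\ge0.9\times0.96,\qquad\pi(h\ge S/2)\le0.04.$$

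Thus $t_{mix}>sL\ge s\,(t_{red}+t_{rand})/41$.

In all cases we also have $t_{mix}\ge(t_{red}+t_{rand})/2$. Since $\max(1/2,\,s/41)\ge c\,\kappa(G)$ for an absolute $c>0$, the theorem follows. ■

**Proof of Corollary 7.** Add two independent copies of the geometric time from Section 5, and truncate the sum at eight times its mean. By (3) and Markov's inequality, this shows that $t_{rand}=O(t_H)$.

The hitting parameter of the reduced chain is at most $t_H$, since a set of orbits is also a set of states. As that chain is reversible, there is $m=O(t_H)$ such that $red_\rho(m)\le1/4$ for every $\rho=\overline P(x,\cdot)$. Theorem 4 with $j=2$ now gives the upper bound.

Conversely, by (3), the fourth power of the kernel $\widehat P^{\,\widehat t}$ is within $1/8$ of $\pi$. So each block of $4(\widehat t+1)$ steps visits a given set of measure at least $1/4$ with probability at least $1/8$. Hence $t_H\le32(\widehat t+1)\le64\,\widehat t$. ■

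**Proof of Theorem 8(a).** Let $\epsilon=\|P^\mu(e,\cdot)-\pi\|$, which equals $\beta$ by transitivity. Let $\rho=\overline P(e,\cdot)$. The measure $\nu=\rho/2$ satisfies $\nu\Pi\le\pi$. So (7) with $k=3$, and Proposition 2, give

$$\|\rho P^N-\rho P^N\Pi\|\le6\epsilon+\sqrt{(3\sqrt M+1)Z(3)}\le6\epsilon+CM^{-1/4}.$$

Let $a=\mathbf E\,\mathrm{sign}(\xi_1)$. Then $red_\rho(N)=\frac14|a|^N(1+a)$. If $a<0$, this is at most $1/(4N)$. If $a\ge0$, it is at most $\frac12\sum_t\mu\{t\}a^t\le\epsilon$. The triangle inequality completes the proof. ■

**Proof of Theorem 8(b).** Let $M=p_1+\cdots+p_q$ be the sum of the first $q$ odd primes, so that $p_q=M^{1/2+o(1)}$. Let $g$ have cycles of these lengths, and let $H$ be the group it generates. All elements of $H$ are even.

Each step of the shuffle applies $g$, followed with probability $\epsilon$ by a uniform random transposition. Put $t_0=\frac12M\log M$ and $n=\lfloor0.91\,t_0/\epsilon\rfloor$. We first let $\epsilon\to0$ and then let $q\to\infty$. A diagonal choice then gives the required sequence.

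The law of a random transposition is invariant under conjugation. Hence $g^{-t}X_t$ is distributed as a product of $\mathrm{Binomial}(t,\epsilon)$ random transpositions.

*The two-step average.* Let $t$ be either $\lfloor1.05n\rfloor$ or the next integer. As $\epsilon\to0$, the number of transpositions becomes Poisson, with mean less than $0.96\,t_0$. The expected number of cards that they never touch is then at least $M^{0.04}$. The probability that two given cards are both untouched is $1+o(1)$ times the product of the separate probabilities.

So by Chebyshev's inequality, $g^{-t}X_t$ has more than $M^{0.01}$ fixed points with probability tending to 1. Under $\pi$, each of these two events has probability at most $M^{-0.01}$. This proves the second limit.

*The binomial modification.* As $\epsilon\to0$, $\overline P^{2n}(e,\cdot)$ tends to the law of a uniform element of $H$ multiplied by $J$ independent random transpositions, where $J\sim\mathrm{Poisson}(0.91\,t_0)$. The parity of $J$ is asymptotically fair, and $\mathbf P(J\ge0.9\,t_0)\to1$.

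Given $J$, compare this law with the uniform distribution on permutations of sign $(-1)^J$. By Plancherel's formula, it suffices to prove

$$\sum_{\lambda:\,d_\lambda\ge2}d_\lambda\,m_\lambda\,|r_\lambda|^{1.8\,t_0}\to0.\tag{9}$$

Here $\lambda$ ranges over partitions of $M$, and $d_\lambda$ is the dimension of the corresponding representation. Also $m_\lambda\le d_\lambda$ is the dimension of its $H$-fixed subspace, and $r_\lambda$ is its normalised character at a transposition.

Let $\lambda'$ be the conjugate partition, and put $j=M-\max(\lambda_1,\lambda_1')$ and $x=j/M$. We use the classical facts (Diaconis and Shahshahani, 1981)

$$d_\lambda\le\binom Mj\sqrt{j!}\le\frac{M^j}{\sqrt{j!}},\qquad r_\lambda=\frac{\sum_i\lambda_i(\lambda_i-1)-\sum_i\lambda_i'(\lambda_i'-1)}{M(M-1)}.$$

The second gives $|r_\lambda|\le1-x$, and also $|r_\lambda|\le(1-x)^2+x^2$ when $x\le1/2$. Hence

$$|r_\lambda|^{1.8\,t_0}\le M^{-0.9\,\alpha j},\qquad\text{where}\quad\alpha=\max(2-2x,\,1+x/2)\ge1.2.$$

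We consider three ranges of $j$, for large $M$.

(i) If $j\ge0.01M$, then $d_\lambda\le M^{(1/2+o(1))j}$. So $|r_\lambda|^{1.8t_0}\le d_\lambda^{-2.1}$.

(ii) If $M^{1/4}<j<0.01M$, then $d_\lambda\le M^{(7/8+o(1))j}$ and $\alpha\ge1.98$. So $|r_\lambda|^{1.8t_0}\le d_\lambda^{-2.03}$.

(iii) If $j\le M^{1/4}$, then $d_\lambda\le M^j$ and $\alpha\ge1.99$. So $|r_\lambda|^{1.8t_0}\le d_\lambda^{-1.79}$. We claim that in this range $m_\lambda\le d_\lambda^{0.78}$.

To see this, note that $m_\lambda=\mathbf E\chi_\lambda(h)$ for $h$ uniform in $H$. On the $i$-th cycle of $g$, the permutation $h$ is trivial with probability $1/p_i$ and is otherwise a single cycle, independently for each $i$. Let $v=\lceil M^{0.26}\rceil$. The probability that $h$ is trivial on at least $v$ of these cycles is at most

$$\Big(\sum_i1/p_i\Big)^v\Big/v!\ \le\ e^{-v}\ \le\ 1/d_\lambda.$$

Otherwise $h$ has at most $q+vp_q\le M^{0.77}$ cycles. Larsen and Shalev (2008, Theorem 1.4) proved that a permutation $h$ with at most $M^b$ cycles, for fixed $b>0$, satisfies $|\chi_\lambda(h)|\le d_\lambda^{\,b+o(1)}$ uniformly in $\lambda$. Since $d_\lambda\ge M-1$, we get $m_\lambda\le1+d_\lambda^{0.77+o(1)}\le d_\lambda^{0.78}$, as claimed.

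In all three ranges, the summand in (9) is at most $d_\lambda^{-0.01}$. The sum is therefore at most $\zeta(0.01)=O(M^{-0.01})$. ■
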